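# Tight Depth–Width Trade-offs for Connectivity in Equivariant Quantum Graph Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant quantum graph circuits (EQGCs) are universal over graphs of bounded size, and they have been trained to tell one short cycle from two using one qubit per node. We determine what this task costs at scale. On $n$ nodes, $\log(n/d)\pm O(\log\log n)$ qubits per node are necessary and sufficient at depth $d$, for every $d$ from polylogarithmic to linear. If the node states are pooled by a permutation-invariant quantum measurement, the number drops to $\frac12\log(n/d)\pm O(\log\log n)$ for $d\ge n^{1/3}$. This is an unconditional and optimal saving over classical message passing. Below that depth, models with unentangled outputs follow a third law, $\log(n/d^2)\pm O(\log\log n)$. When only the pooled qubits are counted, the same trade-offs hold for counting the components of arbitrary graphs.

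## 1 Introduction

Quantum models for graph learning can so far be tested only on very small inputs, so their behavior at scale has to be established by proof. Mernyei, Meichanetzidis and Ceylan (2022) introduced EQGCs and showed that two subclasses, EDU-QGCs and EH-QGCs, are universal over bounded graphs. Their construction uses many qubits per node. Their experiments use one, and learn to separate a single cycle from a pair of cycles on six to ten nodes. They expect more qubits to help, and mention mid-circuit measurement and aggregation inside the circuit as options outside their framework.

We ask how far the depth and the width can be reduced together, and take their cycle task as the test case. A light-cone argument does not answer this question, because pooling sees the whole graph. With $O(\log n)$ qubits and constant depth, every node can report a random identifier along with those of its two neighbors, and the pooling function can rebuild the cycles.

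Our contributions are as follows:

- We bound the advantage of every depth-$d$ circuit on this task. The bound allows unlimited local workspace, local mid-circuit measurements and quantum pooling, and it extends to Hamiltonian layers (Section 4.1).
- We prove a stronger bound for shallow models whose output states are unentangled (Section 4.2).
- We give EDU-QGCs that match these bounds up to $O(\log\log n)$ qubits per node. With the original readout, a classical algorithm is already optimal. With quantum pooling, depth $n^{1/3}$ suffices at a width where classical models need depth about $n^{2/3}$ (Section 5.1).
- We extend the constructions to counting components in arbitrary graphs (Section 5.2).

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 state the results, and Section 6 discusses what remains open. Full proofs are in the appendix.

## 2 Related Work

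The universality theorem of Mernyei et al. (2022) builds on message-passing neural networks (MPNNs) with random node initialization (Sato et al., 2021; Abboud et al., 2021). Later work places other quantum architectures in the Weisfeiler–Leman hierarchy (Raj et al., 2026). We know of no earlier matching depth and width bounds for EQGCs.

For classical networks, Loukas (2020) derives depth–width bounds by limiting the information that crosses a narrow cut. This method does not cover an arbitrary pooling function, which sees both sides of every cut. Nerem et al. (2026) bound the number of random colors and trials that an MPNN needs. Our lower bounds place no limit on randomness.

Crossing two edges to merge two cycles is a standard device in distributed lower bounds (see Pai and Pemmaraju, 2020). The closest quantum results also concern cycles. Coiteux-Roy et al. (2026) prove a lower bound for coloring them with probability one. Moradi Kalarde et al. (2026) show that one round of qubit communication cannot reproduce certain fermionic correlations that depend on how three parties are wired into loops. A quadratic saving in local dimension is known for reading the parity of a permutation, using a globally prepared state (Diebra et al., 2025).

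We use several existing tools. The block decomposition of one-dimensional dynamics follows Osborne (2006) and Haah et al. (2018). Our second lower bound combines an inequality of Christandl et al. (2012) with a quantum version of a second-moment calculation for shuffled samples (Bai and Hsing, 2005; Han and Niles-Weed, 2024). Our constructions use frequency sketches (Charikar et al., 2002), quantum fingerprints (Buhrman et al., 2001) and graph sketches (Ahn et al., 2012).

## 3 Equivariant Quantum Graph Circuits

### 3.1 Model Setup

Graphs are undirected and have no features. Logarithms are to base 2. Every node starts in the same pure state and has an *output register* of $q$ qubits, of dimension $s=2^q$. It may also have a *workspace* of any finite size, which is discarded before pooling. The original model has no workspace.

An **EDU-QGC** consists of node layers and edge layers. A node layer applies one unitary at every node. An edge layer applies $(V^\dagger\otimes V^\dagger)D(V\otimes V)$ at every edge, where $V$ is unitary and $D$ is a diagonal unitary that is symmetric in the two nodes. The gates within an edge layer commute. The *depth* $d$ is the number of edge layers.

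An **EH-QGC** consists of layers $\exp(-i(\sum_e h_e+\sum_v h'_v))$, with the same two-node term $h$ at every edge and the same one-node term $h'$ at every node. Its *strength* $\tau$ is the sum of $\|h\|$ over the layers.

We use three facts from Mernyei et al. (2022):

- An EDU-QGC of depth $d$ is an EH-QGC, and their conversion has strength $O(d)$.
- One edge layer can add the neighbors' values of one register to another register, modulo $2^b$.
- An EDU-QGC of depth $d$ with enough workspace can simulate a $d$-layer MPNN with random node initialization on bounded graphs.

Workspace also simulates measurements and resets at individual nodes, by deferring them.

### 3.2 Pooling

**Definition 1.** In *measured pooling*, the output registers are measured in the computational basis, and the prediction depends only on the histogram of outcomes. In *coherent pooling*, the prediction comes from any joint measurement whose elements commute with all permutations of the output registers.

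Measured pooling is the original readout, and it is a special case of coherent pooling.

**Definition 2.** For even $n=2m\ge6$, the *cycle problem* is to distinguish the cycle $C_n$ from the union $2C_m$ of two disjoint cycles. The *advantage* of a model is the absolute difference between its probabilities of predicting "connected" on these two graphs. The model *solves* the problem if its advantage is at least $1/3$.

On a uniformly chosen input, a model with advantage $\delta$ has accuracy at most $(1+\delta)/2$.

## 4 Limits on Expressivity

### 4.1 Arbitrary Circuits

Our first bound holds for all parameter values, which may depend on $n$.

**Theorem 1.** *An EDU-QGC of depth $d\ge1$, with any workspace, has advantage at most*
$$\sqrt N\,2^{-\lfloor n/8d\rfloor}$$
*on the cycle problem. Here $N=\binom{n+s-1}{n}$ for measured pooling and $N=\binom{n+s^2-1}{n}$ for coherent pooling. Solving the problem therefore requires $ds\log n=\Omega(n)$ and $ds^2\log n=\Omega(n)$, respectively.*

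We first show that every product unitary $g^{\otimes n}$ has almost the same expectation on the two graphs, with an error independent of the node dimension. We then expand the pooling measurement in these unitaries. The details are in Appendix A.1.

**Example 1.** The deepest trained model of Mernyei et al. has $q=1$ and $d=14$. For $n=2000$, no choice of its parameters reaches a single-sample accuracy of $50.02\%$. Repeating a circuit $r$ times, with each run pooled separately, multiplies the bound by at most $r$. At fixed depth and width, exponentially many runs are needed.

The same limit applies to Hamiltonian layers (Appendix A.2).

**Theorem 2.** *There is an absolute constant $c$ such that EH-QGCs of strength $\tau$ satisfy the bounds of Theorem 1 with $d=\lceil c(\tau+\log n)\rceil$, up to an additive $O(1/n)$ in the advantage.*

### 4.2 Unentangled Outputs

A natural way to use coherent pooling is to pass messages classically and encode only the final node states as quantum states.

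**Definition 3.** In a *product-state model* of depth $d$, the nodes draw independent, identically distributed seeds from a finite set. Each node outputs a pure state in $\mathbb C^s$, determined by a common rule from its radius-$d$ neighborhood and the seeds in it.

**Theorem 3.** *A product-state model that solves the cycle problem with coherent pooling satisfies $d^2s\log n=\Omega(n)$.*

Up to logarithmic factors, this is stronger than Theorem 1 when $d<n^{1/3}$. The idea is that a shuffled collection of independent pure states reveals only $O(s\log n)$ bits about which states were drawn, although a density matrix has about $s^2$ parameters. The proof is in Appendix A.3.

## 5 Matching Constructions

### 5.1 Cycle Graphs

The lower bounds allow unlimited workspace. The following circuits use none.

**Theorem 4.** *There is a constant $c$ such that, whenever $c\log^5n\le d\le n$, EDU-QGCs of depth at most $d$ without workspace solve the cycle problem with error probability $O(1/n)$, using either*

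1. *measured pooling and $q\le\log(n/d)+O(\log\log n)$, or*
2. *coherent pooling and $q\le\max\{\frac12\log(n/d),\ \log(n/d^2)\}+O(\log\log n)$.*

*Both can also be run as product-state models.*

Each position on a cycle receives a random signature that changes slowly along the cycle. A sparse set of these signatures is enough to trace the components. A node has too little memory to store a signature, so it folds the bits one at a time into a hash value or a quantum fingerprint. Pooling then recovers the set. Appendices B.1 and B.2 give the construction.

**Corollary 4.1.** *For $c\log^5n\le d\le n$, the least $q$ that solves the cycle problem at depth $d$ is as follows, up to $\pm O(\log\log n)$.*

| Model | Pooling | Depth | Least $q$ |
|---|---|---|---|
| EDU-QGC | measured | entire range | $\log(n/d)$ |
| EDU-QGC | coherent | $d\ge n^{1/3}$ | $\frac12\log(n/d)$ |
| product-state | coherent | $d\le n^{1/3}$ | $\log(n/d^2)$ |

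*The first two rows also hold for EH-QGCs of strength $\Theta(d)$.*

For example, coherent pooling reaches depth $n^{1/3}$ with $q=\frac13\log n+O(\log\log n)$. At this width, measured pooling needs depth $n^{2/3}/\operatorname{polylog}n$. So does every randomized MPNN with $q$-bit final node states, however wide its hidden layers are.

**Remark 1.** If $4$ divides $n$, one qubit per node solves the problem at depth $n/2$. It suffices to iterate the controlled-$Z$ and Hadamard circuit of Mernyei et al. (Appendix B.4). The optimal one-qubit depth therefore lies between $\Omega(n/\log n)$ and $n/2$.

### 5.2 Arbitrary Graphs

When workspace is free, cycles are as hard as any input.

**Theorem 5.** *There is a constant $c$ with the following property. Let $\log^c n\le d\le n$, and fix any distribution on graphs with at most $n$ nodes. Then EDU-QGCs with workspace and depth at most $d$ compute the number of connected components with error probability $O(1/n)$, within both bounds on $q$ in Theorem 4.*

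The proof, in Appendix B.3, replaces the signatures by sketches of connected clusters.

## 6 Conclusions, Discussions, and Outlook

On the task used to demonstrate EQGCs, each additional qubit per node halves the required depth, up to polylogarithmic factors overall. With the original readout, entanglement, Hamiltonian layers and local mid-circuit measurements cannot improve this rate. Coherent pooling can: each qubit then divides the depth by four, down to depth $n^{1/3}$.

One case is not settled. For coherent pooling of entangled outputs with $d<n^{1/3}$, we only place the optimal $q$ between $\frac12\log(n/d)$ and $\log(n/d^2)$, up to $O(\log\log n)$. Theorem 3 shows that any better construction must use entanglement. We have also not optimized the cost of the pooling step itself.

## A Proofs of the Lower Bounds

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms of matrices.

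### A.1 Proof of Theorem 1: Arbitrary Circuits

Let $k=2\lfloor n/8d\rfloor$. The bound is trivial if $k=0$, so assume $k\ge2$. Since $2dk\le m$, we can divide $C_m$ into consecutive paths $B_1,\dots,B_k$, each with a left and a right part of at least $d$ nodes. Let $L_j$ be the right part of $B_j$ together with the left part of $B_{j+1}$, with cyclic indices. On $C_n$, repeat this pattern twice.

**Lemma 1.** *There are unitaries $U_j$ on $B_j$ and unit vectors $\alpha_j$ on $L_j$ such that the final state on $C_m$ is $(\bigotimes_jU_j)(\bigotimes_j\alpha_j)$. The final state on $C_n$ has the same form, with every factor used twice.*

*Proof.* Omit all gates on edges joining different paths $B_j$. The resulting circuit is $U_0=\bigotimes_jU_j$. The full circuit equals $U_0W$, where $W$ is the time-ordered product of the omitted gates, each conjugated by the layers of $U_0$ that precede it.

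Conjugation by a layer of commuting edge gates extends a support by at most one node on each side. At most $d-1$ edge layers precede any gate. Each conjugated gate therefore lies within the corresponding $L_j$, and it is the same on both cycles. So $W$ is a tensor product over the $L_j$. Applying it to the initial state gives the $\alpha_j$. ∎

For a unitary $g$ on the output register, let $Z_g(G)$ be the expectation of $g^{\otimes|V(G)|}$ in the final state on $G$.

**Lemma 2.** $|Z_g(C_n)-Z_g(2C_m)|\le2^{1-k/2}$.

*Proof.* The unitaries $G_j=U_j^\dagger g^{\otimes|B_j|}U_j$ have disjoint supports, and $B_j\subseteq L_{j-1}\cup L_j$. Define unit vectors on $L_{j-1}\cup L_j$ by
$$\beta_j=\begin{cases}G_j(\alpha_{j-1}\otimes\alpha_j)&j\text{ even},\\ G_j^\dagger(\alpha_{j-1}\otimes\alpha_j)&j\text{ odd}.\end{cases}$$
Then $Z_g(C_m)=\langle\bigotimes_{j\text{ odd}}\beta_j\mid\bigotimes_{j\text{ even}}\beta_j\rangle$.

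Let $M_j$ be the coefficient matrix of $\beta_j$, with rows indexed by basis states of $L_{j-1}$ and columns by those of $L_j$. Take its complex conjugate when $j$ is odd. With $T=M_1\cdots M_k$, we have
$$Z_g(2C_m)=(\operatorname{tr}T)^2,\qquad Z_g(C_n)=\operatorname{tr}T^2.$$
Their difference is
$$2\operatorname{tr}\Lambda^2T=2\operatorname{tr}(\Lambda^2M_1\cdots\Lambda^2M_k),$$
where $\Lambda^2$ is the exterior square. The singular values $\lambda_a$ of $M_j$ satisfy $\sum_a\lambda_a^2=1$. Hence
$$\|\Lambda^2M_j\|_2^2=\sum_{a<b}\lambda_a^2\lambda_b^2\le\tfrac12.$$
The lemma follows from $|\operatorname{tr}(X_1\cdots X_k)|\le\prod_j\|X_j\|_2$, which holds for $k\ge2$. ∎

**Lemma 3.** *Let $\Gamma\subseteq U(s)$ be a compact group, and let $\mathcal A=\operatorname{span}\{g^{\otimes n}:g\in\Gamma\}$ have dimension $N$. Every $O\in\mathcal A$ with $\|O\|\le1$ can be written as $\int_\Gamma f(g)g^{\otimes n}dg$ with $\int_\Gamma|f|\le\sqrt N$, where $dg$ is the Haar probability measure.*

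*Proof.* Let $\pi_\lambda$ range over the inequivalent irreducible constituents of $g\mapsto g^{\otimes n}$, with dimensions $d_\lambda$. Then $\mathcal A$ is the direct sum of their matrix algebras, so $N=\sum_\lambda d_\lambda^2$. Write $O_\lambda$ for the components of $O$, and put
$$f(g)=\sum_\lambda d_\lambda\operatorname{tr}(O_\lambda\pi_\lambda(g)^\dagger).$$
Schur orthogonality gives the integral representation, and also $\int|f|^2=\sum_\lambda d_\lambda\|O_\lambda\|_2^2\le N$. Now apply Cauchy–Schwarz. ∎

*Proof of Theorem 1.* If $\Gamma$ is the group of diagonal unitaries, then $\mathcal A$ consists of all functions of the histogram. If $\Gamma=U(s)$, then by Schur–Weyl duality $\mathcal A$ consists of all operators that commute with node permutations. These algebras have the two stated dimensions.

Let $M$ be the measurement element for "connected", and apply Lemma 3 to $O=2M-I$. The advantage is half the absolute difference between the two expectations of $O$. By Lemma 2, it is at most $\sqrt N\,2^{-k/2}$. The last claim follows from $N\le(n+1)^s$ and $N\le(n+1)^{s^2}$, respectively. ∎

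### A.2 Proof of Theorem 2: Hamiltonian Layers

We use the Lieb–Robinson bound in the following form (Lieb and Robinson, 1972; Nachtergaele et al., 2019). Consider a Hamiltonian on a cycle with arbitrary one-node terms and edge terms of norm at most $J(t)$, where $\int J\le\tau$. Let $X$ act on one edge. Keeping only the terms within the $d$ nodes on each side of that edge changes the Heisenberg evolution of $X$ by at most $c_0\|X\|e^{c_0\tau-d}$. Here $c_0$ is an absolute constant.

View the circuit as evolution under a piecewise constant Hamiltonian, and choose $B_j,L_j$ as in Appendix A.1. Let $U_0(t)$ be the evolution without the terms $h_j(t)$ that join $B_j$ to $B_{j+1}$. The full evolution is $U_0W$, where $W$ is generated by $\sum_jU_0(t)^\dagger h_j(t)U_0(t)$.

Truncate each summand to the $2d$ nodes around its edge. This changes $W$ by at most $n\tau c_0e^{c_0\tau-d}$, which is at most $1/n$ for large enough $c$. The truncated summands lie in the disjoint sets $L_j$ and are the same on $C_m$ and $C_n$. Both final states are therefore within $1/n$ of states of the form in Lemma 1. The rest of Appendix A.1 uses only that form. ∎

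### A.3 Proof of Theorem 3: Unentangled Outputs

Let $\operatorname{Sym}$ denote averaging a state over all permutations of its registers. We identify pure states with their projectors, and take inverses on supports.

**Lemma 4.** *Let $\phi_1,\dots,\phi_k$ be independent samples from a finitely supported distribution of pure states in $\mathbb C^s$ with mean $\sigma$. Put $\omega=\sigma^{\otimes k}$. Then*
$$\mathbb E\,\big\|\omega^{-1/4}\operatorname{Sym}(\phi_1\otimes\dots\otimes\phi_k)\,\omega^{-1/4}\big\|_2^2\le\binom{k+s-1}{k}.$$

*Proof.* The left side equals $\mathbb E_\pi\mathbb E\prod_i\kappa(\phi_i,\phi_{\pi(i)})$, where $\pi$ is a uniform permutation and
$$\kappa(\phi,\phi')=|\langle\phi|\sigma^{-1/2}|\phi'\rangle|^2.$$
This kernel is positive semidefinite, being the Gram kernel of the operators $\sigma^{-1/4}\phi\sigma^{-1/4}$. It is nonnegative and satisfies $\mathbb E_{\phi'}\kappa(\phi,\phi')=1$. As an operator on $L^2$ of the distribution, it therefore has eigenvalues in $[0,1]$. Its trace is
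$$\mathbb E\langle\phi|\sigma^{-1/2}|\phi\rangle^2\le\mathbb E\langle\phi|\sigma^{-1}|\phi\rangle\le s.$$
A cycle of $\pi$ of length $\ell$ contributes the factor $\operatorname{tr}\kappa^\ell\le s$. Finally, $\mathbb E_\pi s^{\operatorname{cycles}(\pi)}=\binom{k+s-1}{k}$. ∎

**Lemma 5** (Christandl et al., 2012). *Let $\mathcal X$ be a finite-dimensional Hilbert space. Let $P$ be the projector on $\mathcal X^{\otimes k}\otimes\mathcal X^{\otimes k}$ that antisymmetrizes the two $i$-th factors for every $i$. Then $\|P(a\otimes b)\|^2\le(3/4)^{k/2}$ for all unit vectors $a,b\in\mathcal X^{\otimes k}$.*

They prove that every unit vector in the range of $P$ has reduced purity at most $(3/4)^k$. The stated form follows because its largest squared Schmidt coefficient is at most the square root of this purity.

*Proof of Theorem 3.* Let $k=\lfloor n/8d\rfloor$, which we may assume is positive.

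**Crossing the cycles.** Place two copies of $C_m$ side by side, and cut both at $k$ positions that are at least $4d$ apart. At position $i$, let $x_i^0,x_i^1$ be the tuples of $2d$ seeds to the left of the cut on the two copies. Define $y_i^0,y_i^1$ in the same way on the right.

For $u,v\in\{0,1\}^k$, make a *first join* from left end $u_i$ to right end $v_i$, and a *second join* between the remaining two ends. The resulting graph is $C_n$ if $|u|+|v|$ is odd, and $2C_m$ otherwise. Write $x^u=(x_i^{u_i})_i$, and write $\bar u$ for the complement of $u$.

Only the $2d$ nodes nearest a join have outputs that depend on $u,v$. At a join of tuples $x_i$ and $y_i$, denote these outputs by $\phi_p(x_i,y_i)$ for $p=1,\dots,2d$. Put
$$Q_p(x,y)=\operatorname{Sym}\Big(\bigotimes_{i=1}^k\phi_p(x_i,y_i)\Big),\qquad Q=\bigotimes_pQ_p.$$
Coherent pooling is unaffected by permuting registers. The advantage $\delta$ therefore satisfies
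$$\delta\le\mathbb E_{\text{seeds}}\Big\|\mathbb E_{u,v}(-1)^{|u|+|v|}\,Q(x^u,y^v)\otimes Q(x^{\bar u},y^{\bar v})\Big\|_1.\tag{1}$$

**Removing rare seeds.** Let $\omega_p=(\mathbb E\phi_p)^{\otimes k}$, let $\omega=\bigotimes_p\omega_p$, and put $B=40d\binom{k+s-1}{k}$. Call $(x,y)$ *good* if
$$\|\omega_p^{-1/4}Q_p(x,y)\omega_p^{-1/4}\|_2^2\le B\quad\text{for all }p.$$
By Lemma 4 and Markov's inequality, $(x,y)$ fails to be good with probability at most $1/20$. Replacing $Q$ by zero in that case changes the right side of (1) by at most $1/10$. After this replacement, put $F=\omega^{-1/4}Q\omega^{-1/4}$. Then $\|F(x,y)\|_2^2\le B^{2d}$ everywhere.

**Antisymmetrizing.** Hölder's inequality gives $\|\Omega^{1/4}Y\Omega^{1/4}\|_1\le\|Y\|_2$ for every density matrix $\Omega$. Taking $\Omega=\omega\otimes\omega$ and applying Cauchy–Schwarz gives
$$\delta\le\frac1{10}+\Big(\mathbb E_{\text{seeds}}\big\|\mathbb E_{u,v}(-1)^{|u|+|v|}F(x^u,y^v)\otimes F(x^{\bar u},y^{\bar v})\big\|_2^2\Big)^{1/2}.$$

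Let $\mathcal X$ be the $L^2$ space of one left tuple. Regard $F$ as a vector of squared norm at most $B^{2d}$ in $\mathcal X^{\otimes k}\otimes\mathcal H$, where $\mathcal H$ accounts for the right tuples and the matrix entries. The signed average over $u$ applies the projector $P$ of Lemma 5 to $F\otimes F$. The signed average over $v$ applies another orthogonal projector, which cannot increase the norm.

After tracing out both copies of $\mathcal H$, the vector $F\otimes F$ becomes a mixture of product vectors with total weight at most $B^{4d}$. Lemma 5 now gives
$$\delta\le\tfrac1{10}+(3/4)^{k/4}B^{2d}.$$
Since $\log B=O(s\log n)$, an advantage of $1/3$ forces $k=O(ds\log n)$. Hence $n=O(d^2s\log n)$. ∎

## B Details of the Constructions

### B.1 Recovering a Set of Labels

Suppose each of at most $n$ nodes is either blank or has a label $z\in\mathbb F_2^K$, where $K\ge\log n$. Let $L$ be the least power of two with $L\ge5K$, and let $S\ge2$ be a power of two. Choose independent uniform binary matrices $H_1,\dots,H_L$, shared by all nodes. We use two kinds of *tag* in $\mathbb C^S$:

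- *Basis tags:* $H_j$ has size $\log S\times K$, and $|\phi_j(z)\rangle=|H_jz\rangle$.
- *Fingerprint tags:* $H_j$ has size $S\times K$, and $|\phi_j(z)\rangle=S^{-1/2}\sum_i(-1)^{(H_jz)_i}|i\rangle$.

Each node outputs a bit saying whether it is blank. A labeled node also outputs its own uniformly random index $j$ and the tag $|\phi_j(z)\rangle$.

Both tags can be built one label bit at a time, starting from $|\phi_j(0)\rangle$. For each nonzero bit, we apply the shift or the sign pattern given by the corresponding column of $H_j$.

**Lemma 6.** *Suppose every label that occurs is held by between $\rho$ and $\rho'$ nodes, where $\rho\ge24L\ln n$. There is an absolute constant $c_1$ such that the set of labels can be recovered with error probability $O(1/n)$*

1. *from basis tags by measured pooling, if $S\ge c_1n\rho'/\rho^2$;*
2. *from fingerprint tags by coherent pooling, if $S\ge c_1\max\{\sqrt{n\rho'}/\rho,\ nL/\rho^2\}$.*

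*Proof.* Let $n_z$ count the nodes with label $z$, and let $n_{z,j}$ count those that chose index $j$. By Chernoff's bound, except with probability $O(1/n)$,
$$n_z/2L\le n_{z,j}\le2n_z/L\quad\text{for all }z,j.$$
Fix such a choice of indices.

Let $Y_{z,j}$ be the observable that sums $|\phi_j(z)\rangle\langle\phi_j(z)|-I/S$ over the labeled nodes with index $j$. It commutes with node permutations. We compute its moments over both $H_j$ and the measurement.

For $z'\ne z$, the overlap $|\langle\phi_j(z)|\phi_j(z')\rangle|^2$ is a function of $H_j(z+z')$. These overlaps are pairwise independent, because distinct nonzero binary vectors are linearly independent. Each has mean $1/S$. Its variance is at most $1/S$ for basis tags and at most $2/S^2$ for fingerprint tags.

The mean of $Y_{z,j}$ is thus $n_{z,j}(1-1/S)$. This is zero if $z$ is absent and at least $\rho/4L$ if it is present.

Given $H_j$, the measurement is deterministic for basis tags. For fingerprint tags, each node with another label contributes variance at most its overlap. Since $\sum_{z'}n_{z',j}^2\le4n\rho'/L^2$, the total variances are at most
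$$\frac{4n\rho'}{L^2S}\qquad\text{and}\qquad\frac{8n\rho'}{L^2S^2}+\frac{2n}{LS},$$
respectively. By Chebyshev's inequality, comparing $Y_{z,j}$ with $\rho/8L$ decides whether $z$ is present with error at most $1/10$, for large enough $c_1$.

For fixed $z$, the $L$ observables commute and their outcomes are independent. Their majority vote is a single projective test, with expected error at most $e^{-0.32L}\le4^{-K}$. The errors of all $2^K$ tests have expected sum at most $1/n$.

For basis tags, all tests are functions of the histogram, and a union bound finishes the proof. For fingerprint tags, we perform the tests in sequence. Gao's bound (2015) says that projective tests with errors $\epsilon_z$ on the initial state all succeed in sequence, except with probability at most $4\sum_z\epsilon_z$. Every test commutes with node permutations, so the sequence is a coherent pooling. ∎

### B.2 Proof of Theorem 4: Cycle Graphs

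We first show how to sum over a large ball with little memory.

**Lemma 7.** *On cycles of length greater than $2r$, let each node $v$ hold a $b$-bit value $a_v$. Using $2r$ edge layers and $b$ scratch qubits per node, an EDU-QGC can add $\sum_{\operatorname{dist}(u,v)\le r}a_u$ to a target register at every $v$, modulo $2^b$, and restore all other registers.*

*Proof.* Let $A$ be the adjacency matrix. Set $w_{-1}=0$, $w_0=a$ and $w_{t+1}=Aw_t-w_{t-1}$. By induction,
$$w_t(v)=a_{v-t}+a_{v-t+2}+\dots+a_{v+t}.\tag{2}$$
So $w_r+w_{r-1}$ is the required sum. The step $(w_t,w_{t-1})\mapsto(w_{t+1},w_t)$ takes a local negation, one addition edge layer and a local swap. Run $r$ steps, add both registers to the target, and reverse the steps. ∎

**The circuit.** Set
$$K=\lceil90\ln n\rceil,\qquad\rho=\lfloor d/200K^3\rfloor,\qquad R=50K\rho.$$
For large enough $c$, we have $\rho\ge24L\ln n$. Also $KR\le n/4K$, so none of the balls below wraps around a cycle.

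Each node draws independent bits $x_v,y_v$ with $\Pr[x_v=1]=1/R$ and $\Pr[y_v=1]=1/(5\rho)$. Its *signature* $z(v)\in\mathbb F_2^K$ is
$$z_k(v)=\sum_{\operatorname{dist}(u,v)\le kR}x_u\pmod2,\qquad k=1,\dots,K.$$
Call $v$ an *anchor* if it is the only node with $y=1$ in its ball of radius $2\rho$. The radius-$\rho$ balls around anchors are disjoint. Nodes in such a ball take the anchor's signature as their label, and all other nodes are blank.

The circuit computes the tags using Lemma 7:

1. Sum $y$ over radius $2\rho$, modulo the least power of two greater than $K$, and set an anchor bit.
2. Sum the anchor bits over radius $\rho$ to determine which nodes are blank.
3. For $k=1,\dots,K$, compute $z_k$, multiply it by the anchor bit, and sum the product over radius $\rho$. This gives the $k$-th label bit. Update the tag, then uncompute these three temporary bits.

The depth is $6\rho+\sum_k(4kR+4\rho)\le200K^3\rho\le d$. The width is $\log S+O(\log K)$.

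The random bits and the tag index are prepared in superposition. Each completed step preserves their basis values, and the pooling tests are diagonal in them. They can therefore be treated as classical seeds, which also gives the product-state version.

**Correctness.** The following events all hold with probability $1-O(1/n)$.

(i) *The counter in step 1 does not overflow.* Each count has mean at most 1, so it reaches $K$ with probability at most $1/K!$.

(ii) *Every path of $5K\rho=R/10$ nodes contains an anchor.* Divide the path into $K$ pieces of $5\rho$ nodes. Independently, with probability at least $1/(5e)>1/14$, a piece has exactly one node with $y=1$ and that node lies in its middle fifth. Such a node is an anchor. The failure probability for one path is at most $e^{-K/14}$.

(iii) *Nodes at distance at most $R/10$ have signatures differing in at most $K/3$ positions.* The symmetric differences of their $k$-th balls have at most $R/5$ nodes and are disjoint for different $k$. The bits therefore differ independently, each with probability at most $1/5$. Hoeffding's inequality bounds the failure probability for one pair by $e^{-K/30}\le n^{-3}$.

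(iv) *Nodes at distance more than $2KR$, or in different cycles, have signatures differing in more than $K/3$ positions.* Their signatures are independent. Each successive bit involves at least $2R$ new seeds. Given the earlier bits, it takes either value with probability at least $(1-e^{-4})/2>0.49$. The number of differences thus dominates a binomial variable with parameters $K$ and $0.49$. The failure probability for one pair is again at most $n^{-3}$.

Every label that occurs is held by at least $2\rho+1$ nodes. By (iv), it is held by at most $\rho'=5KR$ nodes. Lemma 6 recovers the set of labels with
$$S=\frac nd\operatorname{polylog}n\qquad\text{or}\qquad S=\max\Big\{\sqrt{\frac nd},\ \frac n{d^2}\Big\}\operatorname{polylog}n,$$
for measured and coherent pooling, respectively.

Join two recovered labels if they differ in at most $K/3$ positions. On $C_n$, this graph is connected by (ii) and (iii). On $2C_m$, it is disconnected by (ii) and (iv). Finally, averaging over the two inputs lets us fix the matrices $H_j$ while keeping the error $O(1/n)$ on both. ∎

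### B.3 Proof of Theorem 5: Arbitrary Graphs

Give the nodes random identifiers from $\{1,\dots,n^3\}$. They are distinct except with probability $O(1/n)$. With distinct identifiers and enough workspace, an MPNN can collect each node's neighborhood and its seeds, one hop per layer. It therefore suffices to describe a randomized distributed algorithm.

Let $\rho=\lfloor d/(c_2\log n)\rfloor$ for a large constant $c_2$. Components with fewer than $\rho$ nodes are seen in full by their members. One node in each sets a separate output bit, and pooling counts these bits.

In the remaining components, compute a maximal set of centers at pairwise distance greater than $2\rho$. Luby's algorithm (1986) finds a maximal independent set in $O(\log n)$ rounds with error $O(1/n)$. Run on the $2\rho$-th power of the graph, it takes $O(\rho\log n)$ rounds.

Each node joins its nearest center, breaking ties by identifier. Every cluster is connected and has radius at most $2\rho$. It contains the radius-$\rho$ ball around its center, so it has at least $\rho$ nodes. Contracting the clusters preserves the number of components.

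We now use the sketches of Ahn et al. (2012). With shared randomness, each vertex of a graph can compute $\operatorname{polylog}n$ bits from its own name and its neighbors' names, such that these sketches determine the components with error $O(1/n)$. Each cluster computes this sketch for its vertex in the contracted graph, using center identifiers as names.

Exactly $\rho$ nodes of each cluster take its name and sketch as their label, and the rest are blank. Lemma 6 applies with $\rho'=\rho$ and $K=\operatorname{polylog}n$, and gives the stated bounds on $q$. The depth is at most $d$ for large enough $c_2$. Averaging over the input distribution lets us fix all shared randomness. ∎

### B.4 The One-Qubit Circuit

Let $m$ be even. Start every node in $|+\rangle$. Repeat $m$ times a controlled-$Z$ edge layer followed by a Hadamard node layer, and then measure in the $X$ basis.

One repetition maps a stabilizer $X^aZ^b$ to $X^{Aa+b}Z^a$, up to phase. The initial stabilizer $X_v$ therefore becomes $X^{w_m}Z^{w_{m-1}}$, where $w_t$ is given by (2) modulo 2, starting from the indicator of $v$.

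On $C_m$, we have $w_{m-1}=0$, and $w_m$ is the indicator of $v$. By rotational symmetry, the outcome on $2C_m$ is a fixed string with all bits equal.

On $C_{2m}$, the vector $w_{m-1}$ is the indicator of one of the two parity classes of nodes, and both classes occur as $v$ varies. The $Z$-parts of the stabilizers thus span a space of dimension two, so the outcome is uniform on four strings.

Testing for the fixed string depends only on the histogram and has advantage at least $3/4$. ∎
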